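\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\mathbf x}
\newcommand{\su}{\mathsf u}
\newcommand{\tr}{\mathrm{tr}}

\title{State Evolution for Non-Convergent Approximate Message Passing\\ over Stretched-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
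We study approximate message passing (AMP) on an $n\times n$ spiked Wigner matrix beyond the de Almeida--Thouless line, where state evolution converges but the iterates do not. Known error bounds in this regime grow exponentially with time. Moreover, the Gaussian conditioning argument behind them has no randomness left after $n$ steps. We prove that state evolution nevertheless holds, with polynomially small error, for $\exp(n^c)$ iterations. The algorithm is the standard one, with a single symmetric matrix, the Onsager correction, a random initialization and no injected noise. We also determine the top Lyapunov exponent on this time scale. In particular, AMP cannot escape a stable uninformative fixed point in this regime in polynomial time, and the TAP iteration for the zero-field Sherrington--Kirkpatrick model stays chaotic for stretched-exponential time throughout the low-temperature phase.
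\end{abstract}

\section{Introduction}

Many algorithms in high-dimensional statistics apply one random matrix or tensor repeatedly, with a nonlinear step in between. Examples include tensor power iteration and approximate message passing (AMP) \cite{DMM}. Their analysis usually rests on Gaussian conditioning \cite{Bol,BM}: given the products computed so far, the unexplored part of the data is still Gaussian. For AMP this yields a scalar recursion, called \emph{state evolution}, that describes any fixed number of iterations as the dimension grows.

In this paper we ask how long that description lasts. We consider the spiked Wigner model
\begin{equation}\label{eq:model}
A=\frac{\lambda}{n}vv^{\top}+W .
\end{equation}
Here $\lambda\ge0$ is fixed, and the entries of $v\in\R^n$ are i.i.d.\ copies of a bounded variable $V$ with $\E V^2=1$. The noise $W$ is an independent GOE matrix with off-diagonal variance $1/n$.

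The question matters most for algorithms that keep moving, since rare events can then overturn a fixed-time prediction. Wu and Zhou \cite{WZ} showed that this happens for tensor PCA. They followed power iteration on an order-$k$ tensor for up to $n^{1/(2k-2)}$ steps, and found that fluctuations eventually produce recovery below the conjectured threshold. They also observed that Gaussian conditioning is confined to polynomially many steps, and called for new tools to reach longer times. The obstruction is most severe for matrices, because $n$ linearly independent products determine $A$.

For AMP there is a second, earlier obstruction. Rush and Venkataramanan \cite{RV} cover $o(\log n/\log\log n)$ iterations. Li and Wei \cite{LW} reach $n/\mathrm{polylog}(n)$ iterations by bounding a residual recursively; see also \cite{LFW,CSX}. The multiplier in their recursion is at least $\Lambda=(\E f'(X)^2)^{1/2}$, where $f$ is the denoiser and $X$ has the law predicted by state evolution. The inequality $\Lambda\le1$ is the de Almeida--Thouless condition \cite{AT,Bol}. When it fails, as it can for a mismatched denoiser or at low temperature, physical arguments predict that the iterates are unstable while their statistics settle down \cite{Kab}. In that regime we know of no result beyond $O(\log n)$ iterations. The long-time validity of mean-field theory is posed as an open problem for gradient descent in \cite{Han}.

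\subsection{Our contribution}

\paragraph{State evolution beyond the dimension.}
Suppose that state evolution converges to a linearly stable fixed point with $\Lambda>1$. We prove that it describes every iterate up to time $\exp(n^c)$ (Theorem \ref{thm:main}). The denoiser can be any bounded function with bounded derivatives, and the fixed point may or may not be informative.

\paragraph{Chaos and failure to recover.}
Over the same period, at least $n^c$ directions expand at the exponential rate $\log\Lambda-o(1)$, and the top Lyapunov exponent is $\log\Lambda$ (Theorem \ref{thm:lyap}). We deduce a stretched-exponential lower bound on the recovery time of mismatched AMP, at signal strengths where PCA succeeds (Corollary \ref{cor}).

\paragraph{Gaussian conditioning after the data are exhausted.}
We embed the initialization in a family with $n^a$ parameters. At any time, a tiny piece of this family has a description of length $n^{1+O(a)}$, and $O(\log n)$ steps later it has spread over many well-separated points. We discard the past and take a union bound over all descriptions. This corrupts the conditioning formula by a matrix of Frobenius norm $n^{O(a)}$. The main work is to show that the Onsager cancellation survives the corruption, and that the accuracy lost along the way is regained.

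Several ideas are borrowed. Following small expanding pieces is the method of standard pairs \cite{Dol}, and our control of their smoothness is in the spirit of Yomdin \cite{Yom}. Neutralizing bounded information about a random object by revealing a small part of it resembles presampling in cryptography \cite{Unr}. Our decomposition of the iterates builds on those of \cite{LW,WZ}. Local stability of a convergent AMP, which we need for an auxiliary iteration, was studied for $\mathbb Z_2$ synchronization in \cite{CFM}.

\paragraph{Future directions.}
Our exponent $c$ is small, and we do not know whether the true horizon is exponential in $n$. We treat neither the case $\Lambda\le1$ nor non-smooth denoisers. Our theorems concern the matrix model \eqref{eq:model}, and do not themselves address the conjecture of \cite{WZ} on tensors.

\subsection{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:proof} proves Theorem \ref{thm:main}. The auxiliary lemmas and Theorem \ref{thm:lyap} are proved in the appendices.

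\subsection{Notation}
On $\R^n$ we use $\ip{x,y}=n^{-1}\sum_ix_iy_i$, $|x|^2=\ip{x,x}$ and $\ip{x}=\ip{x,\mathbf 1}$. Adjoints and matrix norms refer to this inner product, and $P_U$ is the orthogonal projection onto $U$. Functions and products of vectors act entrywise, and a vector also denotes the operator of multiplication by it. The \emph{law} of a tuple of vectors is the empirical distribution of its $n$ rows. Distances between laws are Wasserstein distances $W_2$. Given two orbits, $\Delta$ denotes the difference of a quantity between them.

The constants $c,C>0$ do not depend on $n$ and may change from line to line. We take $n$ large throughout. \emph{With high probability} means with probability at least $1-e^{-n^c}$.

\section{Main results}\label{sec:main}

\subsection{Approximate message passing}
Fix $\alpha\in\R$ and $\beta>0$, and let $g\sim\mathsf N(0,I_n)$ be independent of $(v,W)$. The algorithm starts from $m^0=\alpha v+\beta g$ and $x^1=Am^0$. For $t\ge1$ it computes
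\begin{equation}\label{eq:amp}
m^t=f(x^t),\qquad x^{t+1}=Am^t-\ip{f'(x^t)}\,m^{t-1}.
\end{equation}
The choice $\alpha=0$ is a purely random initialization.

State evolution is defined as follows. Let $M_0=\alpha V+\beta Z_0$, with $Z_0$ standard normal and independent of $V$. For $t\ge1$ put
\[
X_t=\mu_tV+Z_t,\qquad M_t=f(X_t),\qquad \mu_t=\lambda\E[VM_{t-1}].
\]
Here $(Z_t)_{t\ge1}$ is a centered Gaussian process independent of $(V,Z_0)$, with $\E Z_sZ_t=\E M_{s-1}M_{t-1}$. Write $\tau_t=\E Z_t^2$. Then $(\mu_{t+1},\tau_{t+1})=\mathsf S(\mu_t,\tau_t)$, where, with $Z$ standard normal,
\[
\mathsf S(\mu,\tau)=\big(\lambda\E[Vf(\mu V+\sqrt\tau Z)],\ \E f(\mu V+\sqrt\tau Z)^2\big).
\]

\begin{ass}\label{ass}
The function $f$ and each of its derivatives are bounded. The sequence $(\mu_t,\tau_t)$ converges to a point $(\mu,\tau)$ with $\tau>0$, at which the Jacobian of $\mathsf S$ has spectral radius less than one. Finally,
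\[
\Lambda:=\big(\E f'(\mu V+\sqrt\tau Z)^2\big)^{1/2}>1 .
\]
\end{ass}

\subsection{Long-time analysis}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for every fixed $\ell\ge1$ there is $c>0$ such that, with probability at least $1-e^{-n^c}$,
\begin{equation}\label{eq:main}
W_2\Big(\frac1n\sum_{i=1}^n\delta_{(v_i,x_i^t,\dots,x_i^{t+\ell})},\ \mathrm{Law}(V,X_t,\dots,X_{t+\ell})\Big)\le n^{-c}
\qquad\text{for all }1\le t\le e^{n^c}.
\end{equation}
\end{thm}

\begin{rem}
The iterates do not converge during this period. By Lemma \ref{lem:scalar}, for $1\ll t\le e^{n^c}$ we have $|x^{t+1}-x^t|^2=2(\tau-q)+o(1)$, where $q<\tau$ is defined in Section \ref{sec:red}.
\end{rem}

\begin{thm}\label{thm:lyap}
Let $J_t=\partial x^t/\partial g$. Under Assumption \ref{ass} there is $c>0$ with the following properties. With high probability, for all $t\le e^{n^c}$, at least $n^c$ singular values of $J_t$ exceed $c(\Lambda-n^{-c})^t$. Moreover, if $\log n\ll t_n\le e^{n^c}$, then $t_n^{-1}\log\|J_{t_n}\|\to\log\Lambda$ in probability.
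\end{thm}

\subsection{Synchronization and the TAP iteration}
Let $V$ be uniform on $\{\pm1\}$ and $f=\gamma\tanh$ with $\gamma>1$. For $\lambda=0$, \eqref{eq:amp} is the TAP iteration for the zero-field Sherrington--Kirkpatrick model at inverse temperature $\gamma$. The map $\tau\mapsto\E f(\sqrt\tau Z)^2$ is increasing, and its ratio to $\tau$ has negative derivative and falls from $\gamma^2$ to $0$. It therefore has a unique positive fixed point $\tau$, which is linearly stable and attracts $(0,\infty)$. Put $b=\E f'(\sqrt\tau Z)$. Since $f$ is odd and nonlinear, its Hermite expansion gives $b^2<1<\E f'(\sqrt\tau Z)^2$.

\begin{cor}\label{cor}
Let $\alpha=0$ and $0\le\lambda<1/b$. Then Theorems \ref{thm:main} and \ref{thm:lyap} apply. In particular, with high probability $|\ip{v,m^t}|\le n^{-c}$ for all $t\le e^{n^c}$.
\end{cor}

Indeed, $\mu_t=0$ for all $t$, and the Jacobian of $\mathsf S$ at $(0,\tau)$ is diagonal with first entry $\lambda b$. By contrast, the top eigenvector of $A$ correlates with $v$ for every $\lambda>1$ \cite{BN}.

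Informative examples exist too. As $\gamma\to\infty$, in the variables $(u,s)=(\mu/\gamma,\tau/\gamma^2)$, the map $\mathsf S$ tends locally in $C^1$ to $(\lambda\E\,\mathrm{sign}(u+\sqrt sZ),1)$. So for $\lambda>\sqrt{\pi/2}$ and large $\gamma$, it has a stable fixed point with $\mu>0$ and $\Lambda^2\asymp\gamma$. Started near that point, AMP has the predicted accuracy at each of $e^{n^c}$ steps without converging.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $d=\lceil n^a\rceil$ and $\eps=1/d$. The exponent $a>0$ is chosen last, and until the final union bound over time no constant depends on it. We write $o_*$ for any quantity of size at most $d^Cn^{-c}$. Taking $a$ small makes each such quantity smaller than every power of $\eps$ that we use. It also makes each quantity of order $d^C$ smaller than $n^{1/4}$.

The other parameters are fixed in this order: integer constants $r,j_0,l$; a time $j_1=O(\log d)$; numbers $R,K,N\le d^C$ with $R\ge d$ and $K\ge d^4$; and times $t_0,t_1=O(\log d)$. We take $j_0$ with $\Lambda^{j_0}\ge1000$. We work on the event $\|W\|\le3$, which has high probability.

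\subsection{Reduction to a renewal statement}\label{sec:red}

\subsubsection*{The scalar maps}
Let $\kappa_0(u)=\E f(\mu V+Z')f(\mu V+Z'')$, where $Z',Z''$ are centered Gaussians with variance $\tau$ and covariance $u$. This is a power series with nonnegative coefficients, with $\kappa_0(\tau)=\tau$ and $\kappa_0'(\tau)=\Lambda^2>1$. Hence it has a unique fixed point $q\in[0,\tau)$, and $\rho^2:=\kappa_0'(q)<1$. By rescaling $x^t$ and $m^t$ we may assume that $\tau-q=1$.

Put $Y=\mu V+\sqrt qZ$, and write $\bar\phi(z)=\E\phi(z+Z)$ for any function $\phi$. Then $\E\bar f(Y)^2=q$ and $\E\bar f'(Y)^2=\rho^2$. Define
\[
\kappa(u)=\kappa_0(q+u)-q,\qquad \varphi(\delta)=\sqrt{2-2\kappa(1-\delta^2/2)}.
\]
If $Z',Z''$ are standard normals with correlation $u$, independent of $Y$, then $\kappa(u)$ is the covariance of $f(Y+Z')-\bar f(Y)$ and $f(Y+Z'')-\bar f(Y)$. The function $\kappa$ is a probability generating function with $\kappa(0)=0$, $\kappa'(0)=\rho^2$ and $\kappa'(1)=\Lambda^2$. On $[0,3/2]$ the function $\varphi$ is Lipschitz, $\varphi(\delta)\asymp\delta$, and $\varphi(\delta)=\Lambda\delta(1+O(\delta^2))$.

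\subsubsection*{A family of initializations}
Let $\Gamma$ be an independent $n\times(d+1)$ standard Gaussian matrix. For $h$ in the Euclidean unit ball of $\R^d$, put $\iota(h)=(h,\sqrt{1-\|h\|_2^2})$. Let $x^t(h)$ be the orbit of \eqref{eq:amp} with $g=\Gamma\iota(h)$, and call $\bx^t=(x^t,m^{t-1})$ its state.

Put $\Lambda_t^2=\E f'(X_t)^2$ and $\pi_t=\beta\Lambda_1\cdots\Lambda_{t-1}$. Since $\Lambda_t\to\Lambda$ geometrically, $\pi_t\asymp\Lambda^t$. Let $\cD$ be the centered ball of radius $4\eps/\pi_{t_0}$. For each $h$, the vector $\Gamma\iota(h)$ is standard Gaussian. So it suffices to prove the theorem for $h$ uniform in $\frac12\cD$.

At late times these orbits share a common component, which we construct separately. Run \eqref{eq:amp} with $\bar f$ in place of $f$, from $\bar\alpha v+(q-\bar\alpha^2)^{1/2}\bar g$, where $\bar\alpha=\E V\bar f(Y)$ and $\bar g$ is a new Gaussian vector. Call the iterates $\bar x^t$. Let $z_*$ be $\bar x^{t_0}$ and let $m_*$ be $\bar f(z_*)$, each rounded entrywise to a multiple of $n^{-2r}$.

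For $t\ge t_0$, call a set of parameters \emph{good at time $t$} if the following hold for all $h,h',h_1,\dots,h_K$ in it.
\begin{itemize}
\item[(G1)] The law of $(v,z_*,x^{t-\ell}(h),\dots,x^t(h))$ is within $\eps$ of that of $(V,Y,Y+Z^{(0)},\dots,Y+Z^{(\ell)})$. Here the $Z^{(i)}$ are i.i.d.\ standard normals independent of $(V,Y)$.
\item[(G2)] $|x^t(h)-x^t(h')|=(1\pm\eps)\,\varphi(|x^{t-1}(h)-x^{t-1}(h')|)$.
\item[(G3)] $\|Q_t-\kappa(Q_{t-1})\|_{\tr}\le\eps K$. Here $Q_t$ is the Gram matrix of the vectors $x^t(h_i)-z_*$ after normalization to unit length, $\kappa$ acts entrywise, and $\|\cdot\|_{\tr}$ is the trace norm.
\end{itemize}
In (G3), a zero vector is replaced by any unit vector. \emph{Good up to time $t$} means good at all times in $[t_0,t]$.

\begin{lem}\label{lem:short}
Let $t_0=\lceil C_0\log K\rceil$ with $C_0$ large, and let $t_1=t_0+\lceil\log_\Lambda(R/\eps)\rceil$. With high probability:
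\begin{itemize}
\item[(a)] For $h\in\cD$ and $t\le t_1$, the distance in \eqref{eq:main} is $o_*$.
\item[(b)] For $h,h'\in\cD$ and $t\le t_0$, we have $|\Delta x^t|=(1+O(\eps))\pi_t\|h-h'\|_2$.
\item[(c)] The law of $(v,z_*)$ is within $K^{-2}$ of that of $(V,Y)$, and $|Am_*-\ip{\bar f'(z_*)}m_*-z_*|\le K^{-2}$.
\item[(d)] $\cD$ is good up to time $t_1$.
\end{itemize}
\end{lem}
The proof is in Appendix \ref{app:short}.

\subsubsection*{Regular parameters}
Write $\partial$ for differentiation in $h$, and define the ellipsoids
\[
\cB_t(h,u)=\{h':|\partial x^t(h)(h'-h)|\le u\}.
\]
The times $t_1,t_1+j_0,t_1+2j_0,\dots$ are called \emph{stages}. A point $h\in\frac12\cD$ is \emph{regular} at stage $t$ if $\cB_s(h,R)$ is good up to time $s$ for every stage $s\le t$. Letting $h'\to h$ in (G2) then gives
\begin{equation}\label{eq:conf}
|\partial x^s(h)e|=(1\pm\eps)\Lambda\,|\partial x^{s-1}(h)e|\qquad(e\in\R^d,\ t_0\le s\le t).
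\end{equation}
Thus the ellipsoids are nested. By Lemma \ref{lem:short}, $\cB_{t_1}(h,R)\subset\cD$, and every point of $\frac12\cD$ is regular at stage $t_1$.

Fix a point $h_0$ that is regular at stage $t$. Put $\cB=\cB_t(h_0,R)$, and measure distances between parameters in the norm $\|e\|=|\partial x^t(h_0)e|$. Let $T=\lceil3\log_\Lambda n\rceil$. Define the \emph{base time} by $s_0=t-T$ if $t-T\ge t_0$, and by $s_0=1$ otherwise. For a pair $h,h'\in\cB$, put
\[
\delta_s=\min(1,\Lambda^{s-t}\|h-h'\|),\qquad \varsigma_s=\min(1,\Lambda^{s-t}R).
\]
These are the nominal sizes, at time $s$, of the pair and of $\cB$.

\begin{lem}\label{lem:geom}
If $r$ is large, the following hold on the event of Lemma \ref{lem:short}.
\begin{itemize}
\item[(a)] On $\cB$ we have $|\partial x^t(h)e|=(1+o(1))\|e\|$.
\item[(b)] Let $\{h,h'\}\subset\cB$ be good up to a time $t'\in[t,t+j_0]$. For $s_0\le s\le t'$ we have $|\Delta x^s|\asymp|\Delta\bx^s|\asymp\delta_s$ and $|\Delta x^s|\le3/2$. If $\Lambda^{s-t}\|h-h'\|\ge C$, then $|\Delta x^s|^2\ge3/2$.
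\item[(c)] There are at most $d^r$ vectors in $\R^{2n}$, of bounded norm, such that every $\bx^{s_0}(h)$ with $h\in\cB$ is within $n^{-r}$ of a combination of them with coefficients in $[-1,1]$.
\item[(d)] On $\cB$ we have $\|\partial^2\bx^s\|\le n^{C_1}$ for $s_0\le s\le t+j_0$, with $C_1$ independent of $r$.
\end{itemize}
\end{lem}
This deterministic statement is proved in Appendix \ref{app:geom}. The next proposition says that goodness is renewed outside a few small balls, however large $t$ is.

\begin{prop}\label{prop}
Put $R'=R\Lambda^{-j_0}$. With high probability, the following holds for every stage $t$, every regular $h_0$, every $t'\in[t,t+j_0)$ and every $\cS\subset\cB$ that is good up to time $t'$. There is a set $\mathcal N$ of at most $n$ points such that
\[
\{h:\ \mathrm{dist}(h,\cS^c)>1,\ \mathrm{dist}(h,\mathcal N)\ge R'+1\}
\]
is good up to time $t'+1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}, given Proposition \ref{prop}]
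Call a point \emph{lost} if it is regular at stage $t$ but not at stage $t+j_0$. Let $h_0$ be lost, and apply the proposition $j_0$ times, starting from $\cS=\cB$. This produces at most $j_0n$ exceptional points.

Suppose that $h\in\cB_t(h_0,R/2)$ is regular at stage $t$ and has distance at least $4R'$ from them. The ball of radius $2R'$ about $h$ is then good up to time $t+j_0$. By \eqref{eq:conf} and Lemma \ref{lem:geom}(a), this ball contains $\cB_{t+j_0}(h,R)$, so $h$ is not lost. The lost points in $\cB_t(h_0,R/2)$ therefore have volume at most
\[
j_0n\,(32\Lambda^{-j_0})^d\,\mathrm{vol}\,\cB_t(h_0,R/8).
\]

Take a maximal disjoint family of ellipsoids $\cB_t(h_0,R/8)$ with lost centers. They lie in $\cD$. If two ellipsoids of this kind meet, their norms agree up to a factor $1+o(1)$, by Lemma \ref{lem:geom}(a). So the enlargements $\cB_t(h_0,R/2)$ cover all lost points. Hence the lost points occupy at most a fraction $j_0n(64\Lambda^{-j_0})^d\le e^{-2d}$ of $\frac12\cD$.

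It follows that a uniform $h$ is regular for $e^d$ stages with probability at least $1-e^{-d}$. For such $h$, the bound \eqref{eq:main} follows from Lemma \ref{lem:short}(a) up to time $t_1$, and from (G1) and Lemma \ref{lem:scalar} afterwards.
\end{proof}

\subsection{Gaussian conditioning with a defect}

\subsubsection*{The Gaussian conditioning lemma}
Let $U\subset\R^n$ be a subspace, $E$ an inner product space, and $k=\ell+5$. A linear map $G:E\to\R^n$ is \emph{Gaussian over $U$} if the following holds for all $y_1,\dots,y_k\in U$ and $w_1,\dots,w_k\in E$ of norm at most one. The law of $(y_1,\dots,y_k,Gw_1,\dots,Gw_k)$ is within $n^{-c_0}$ of
\[
\mathrm{law}(y_1,\dots,y_k)\otimes\mathsf N\big(0,(\ip{w_i,w_j})_{i,j}\big).
\]
We call the latter the \emph{product law}. The constant $c_0$ comes from Lemma \ref{lem:emp}. This is a deterministic property of $G$, so it may be applied to vectors that depend on $G$.

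A \emph{strategy} makes at most $n^{1/4}$ adaptive queries $y\mapsto Wy$, in two phases. It may use variables independent of $W$, including $v$. Let $\cF$ be generated by these variables and the first phase. Let $U_0$ be the span of the first-phase queries, and put
\[
\Pi=P_{U_0},\qquad \bar A=A-\Pi^\perp W\Pi^\perp .
\]
Let $U\supset U_0+WU_0+\mathrm{span}(\mathbf 1,v)$ be $\cF$-measurable, with dimension at most $n^{1/4}$. The symmetric matrix $\bar A$ is $\cF$-measurable and has range in $U$. Let $E$ be the image under $\Pi^\perp$ of the span of the second-phase queries.

\begin{lem}\label{lem:cond}
Let $H\ge n^{-1/2}$. Given $\cF$, with probability at least $1-2e^{-Hn}$ there are linear maps $G,\Theta:E\to\R^n$ such that $G$ is Gaussian over $U$, $\|\Theta\|_F^2\le CH$, and
\[
Ay=\bar Ay+(G+G^*+\Theta)\Pi^\perp y\qquad\text{for all }y\in U_0+E .
\]
\end{lem}
The proof is in Appendix \ref{app:cond}. We will take $H$ large enough for a union bound over descriptions. The defect $\Theta$ is then far from small.

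\subsubsection*{Decomposing AMP iterates}
Consider an orbit with $x^{s_0},m^{s_0-1}\in U_0$ whose later vectors $m^s$ are all queried. Write
\[
x^s=z^s+Gw^s+\xi^s,\qquad w^s=\Pi^\perp m^{s-1},
\]
where $z^{s_0}=x^{s_0}$ and $z^s\in U$ is defined by the first equation below. Then $\xi^{s_0}=0$, and Lemma \ref{lem:cond} gives
\begin{align}
z^{s+1}&=\bar Af(x^s)-\ip{f'(x^s)}\Pi m^{s-1},& |w^{s+1}|^2&=\ip{f^2(x^s)}-|\Pi f(x^s)|^2,\label{eq:z}\\
\xi^{s+1}&=\Psi(x^s,w^s)+\Theta w^{s+1},& \Psi(x,w)&:=G^*\Pi^\perp f(x)-\ip{f'(x)}w.\label{eq:xi}
\end{align}
We call $z^s$ the \emph{revealed part} and $\xi^s$ the \emph{residual}.

\subsubsection*{Controlling the error terms}

\begin{lem}\label{lem:calc}
Let $G$ be Gaussian over $U$. Let $x=z+Gw+\xi$ and $\tilde x=\tilde z+G\tilde w+\tilde\xi$, where $z,\tilde z\in U$, $w,\tilde w\in E$, and all six vectors have bounded norm.
\begin{itemize}
\item[(a)] We have $\|G^*G-I\|+\|P_UG\|=o_*$. If $\chi$ has bounded entries, then $\|\chi G\|\le C|\chi|^{1/2}+o_*$.
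\item[(b)] We have
\[
|\Delta\Psi|\le L|\Delta\xi|+(C|\tilde\xi|^{1/2}+o_*)(|\Delta z|+|\Delta w|)
\]
with $L\le C$. If $|z-y|,|w|,|\xi|,|\tilde\xi|\le\varsigma\le C$ for some $y\in U$, we can take $L=|f'(y)|+C\varsigma^{1/2}+o_*$.
\item[(c)] Let $z_*\in U$ and $\omega\in[\eps,1/2]$. Suppose that $|z-z_*|$, $||w|-1|$ and $|\xi|$ are at most $\omega$, and likewise for $\tilde x$. For $\phi\in\{f,f',f^2\}$,
\[
P_U\Delta\phi(x)=P_U\Big[\bar\phi'(z_*)\Delta z+\tfrac12\bar\phi''(z_*)\Delta|w|^2+p\Big]+\mathrm{err}.
\]
Here $|p_i|\le C|\Delta z_i|\mathbf 1_{i\in S}$ for a set $S$ of size at most $4\omega n$, and
\[
|\mathrm{err}|\le C\omega^{1/2}\big(|\Delta z|+\big|\Delta|w|^2\big|\big)+C|\Delta\xi|+(C|\xi|^{1/2}+o_*)|\Delta w| .
\]
\end{itemize}
\end{lem}

The proof is in Appendix \ref{app:calc}. By (b), the residual grows no faster than a small piece of the family does. By (c), the revealed part evolves linearly, apart from a sparse term.

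To describe the linear evolution, assume $m_*\in U_0$. Let $D_j$ and $F_j$ be the $j$th derivatives of $\bar f$ and $\overline{f^2}$, evaluated at $z_*$. For $\su=(\zeta,y,\sigma)\in\R^n\times U_0\times\R$, put $y^+=D_1\zeta+\frac\sigma2D_2$ and
\begin{align*}
\cL_\Pi\su&=\Big(\bar Ay^+-\ip{D_1}y-\ip{D_2\zeta+\tfrac\sigma2D_3}m_*,\ \ \Pi y^+,\ \ \ip{F_1\zeta+\tfrac\sigma2F_2}-2\ip{m_*,y^+}\Big),\\
\cJ_\Pi p&=(\bar Ap,\ \Pi p,\ 0).
\end{align*}
These formulas also make sense for $\Pi=I$, in which case $\bar A=A$. Call a vector \emph{sparse} if it has at most $n/\log n$ nonzero entries. We say that $\Pi$ is \emph{$(l,\theta)$-stable} if, for all $0\le j\le l$ and all sparse unit vectors $p,p'$,
\[
\|\cL_\Pi^j\|\le C_*\rho_*^j+\theta,\qquad |\ip{p',(\cL_\Pi^j\cJ_\Pi p)_1}|\le\theta .
\]
The subscript $1$ denotes the first component of a triple.

\begin{lem}\label{lem:stab}
There are constants $C_*$ and $\rho_*<1$ such that the following hold for all fixed $l$ and $\theta>0$.
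\begin{itemize}
\item[(a)] With high probability, $I$ is $(l,\theta)$-stable.
\item[(b)] Let $z_*,m_*$ instead be deterministic vectors of bounded norm. Suppose that $\dim U_0\le d^C$, that $\|\bar A\|\le C$, and that $\Pi$ is not $(l,2\theta)$-stable. One can then make $l+1$ further queries whose answers certify that $I$ is not $(l,\theta)$-stable, with probability at least $1-e^{-cn}$ given $\cF$.
\end{itemize}
\end{lem}
The proof is in Appendix \ref{app:stab}.

\subsection{Proof of Proposition \ref{prop}}

A \emph{witness} is a tuple $(h_1,\dots,h_K)$ in $\cS$, with repetitions allowed, that shows one of three failures at time $t'+1$:
\begin{itemize}
\item $h_1$ violates (G1);
\item $\|h_1-h_2\|\ge n^{-C_1-1}$, and this pair violates (G2) with $\eps/2$ in place of $\eps$;
\item the tuple violates (G3).
\end{itemize}
Two witnesses are \emph{far} if every point of one has distance at least $R'$ from every point of the other. We will show that there are no $N$ pairwise far witnesses.

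This suffices. Let $\mathcal N$ consist of the points of a maximal family of pairwise far witnesses. Every witness then has a point at distance less than $R'$ from $\mathcal N$. A pair closer than $n^{-C_1-1}$ can be stretched along its line to that distance. By Lemma \ref{lem:geom}(b,d), this changes the ratio of the two sides of (G2) by $O(1/n)$.

Suppose, then, that $N$ pairwise far witnesses exist. We use the parameters
\[
\eta=\eps^4,\qquad \theta=l^{-2},\qquad H=d^{r+1},\qquad R=d\Lambda^{j_1},\qquad N=4K(j_1+j_0).
\]
The values of $l$ and $j_1$ come from Steps 5 and 6, whose constants do not depend on $R$ or $K$. The value of $K$ is set in Step 4.

\subsubsection*{Step 1: discarding the past}
Round the vectors of Lemma \ref{lem:geom}(c) to multiples of $n^{-2r}$. Do the same with the coefficients of $h_0$ and of the $NK$ witness points. Restart \eqref{eq:amp} at time $s_0$ from the resulting states.

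The update is Lipschitz and at most $3T$ steps are made. The new orbits are therefore within $n^{C-r}$ of the true ones, with $C$ independent of $r$. The scales $\varsigma_s$, and the scales $\delta_s$ of pairs that witness a failure of (G2), are at least $n^{-C}$. We fix $r$ so large that the error is at most $1/n$ times each scale. All estimates below then pass between the true and the restarted orbits, and we use the same notation for both.

Consider the following strategy.
\begin{enumerate}
\item Query $m_*$, both halves of each rounded vector, the orbit of $h_0$, and the orbits of a set of witness points called \emph{pivots}.
\item While $\|\bar A\|\le C$ and $\Pi$ is not $(l,2\theta)$-stable, add the queries of Lemma \ref{lem:stab}(b) to the first phase. Stop after at most $C_2H$ rounds.
\item In the second phase, query all remaining orbits up to time $t'$.
\end{enumerate}
Take $U=U_0+WU_0+\mathrm{span}(\mathbf 1,v,z_*)$.

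The strategy is specified by $z_*$, $m_*$, the rounded vectors and coefficients, the set of pivots, and the number of steps. There are at most $\exp(Cnd^r\log n)\le e^{Hn/2}$ such specifications, \emph{whatever the value of $t$}. For each fixed one, Lemma \ref{lem:cond} fails with probability at most $2e^{-Hn}$. If $C_2$ is large, the loop runs $C_2H$ rounds without finding a certificate with probability at most $e^{-Hn}$. By Lemma \ref{lem:stab}(a), no certificate exists for the actual $z_*,m_*$.

A union bound now gives one event of high probability that serves all $t,h_0,t',\cS$ and all witnesses and pivots. On it, $\Pi$ is $(l,2\theta)$-stable and the conclusion of Lemma \ref{lem:cond} holds. The rest of the proof is deterministic.

\subsubsection*{Step 2: choosing the pivots}
For each witness and each time $s\in(s_0,t'+1]$, list the following vectors:
\begin{itemize}
\item $(m^{s-1}(h_i)-m^{s-1}(h_0))/\varsigma_s$ for $i=1,2$, and the same vectors times $K^{-1/2}$ for all $i\le K$;
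\item $(m^{s-1}(h_1)-m^{s-1}(h_2))/\delta_s$, if the witness is for (G2).
\end{itemize}
Let $\Sigma=N^{-1}\sum_u(\Pi^\perp u)(\Pi^\perp u)^*$, summed over the list. Lemma \ref{lem:geom}(b) gives $\tr\,\Sigma\le C\log n$.

Let $\nu>0$ be a threshold, to be set in Step 3. If $\|\Sigma\|>\nu$, some projected vector $u$ of the list satisfies
\[
\frac{\ip{u,\Sigma u}}{|u|^2}\ge\frac{\tr\,\Sigma^2}{\tr\,\Sigma}\ge\frac{\nu^2}{C\log n}.
\]
Making the one or two points behind $u$ into pivots lowers $\tr\,\Sigma$ by at least this amount. So at most $C\nu^{-2}\log^2n$ pivots give $\|\Sigma\|\le\nu$. The loop in Step 1 enlarges $U_0$, which preserves this bound.

The orbit of $h_0$ has $w^s=\xi^s=0$ and $x^s\in U$. Define
\[
e(h)^2=\sum_s\frac{|\Theta w^s(h)|^2}{\varsigma_s^2},\qquad e(h_1,h_2)^2=\sum_s\frac{|\Theta\Delta w^s|^2}{\delta_s^2},
\]
with the second quantity set to zero unless the witness is for (G2). The average over witnesses of
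\begin{equation}\label{eq:load}
e(h_1)^2+e(h_2)^2+e(h_1,h_2)^2+\frac1K\sum_{i\le K}e(h_i)^2
\end{equation}
equals $\tr(\Theta\Sigma\Theta^*)$, which is at most $CH\nu$.

\subsubsection*{Step 3: the residual}
The vectors $z^s,w^s,\xi^s$ are Lipschitz functions of the last two states. Their differences are therefore $O(\varsigma_s)$ between a witness point and $h_0$, and $O(\delta_s)$ within a pair. Lemma \ref{lem:calc}(b) applies with $L=L_s\le C$. For $s\le t$, taking $y=x^s(h_0)$ and using (G1) or Lemma \ref{lem:short}(a) gives
\[
L_s\le\Lambda_s+C\eps+C\varsigma_s^{1/2}.
\]
As long as $\varsigma_{s+1}\le1/2$, both scales grow by exactly the factor $\Lambda$. Over these $O(\log n)$ steps, the sum of $|\Lambda_s-\Lambda|+\eps+\varsigma_s^{1/2}$ is bounded. Only $O(\log R)$ steps remain after them. Hence the products of $L_s\varsigma_s/\varsigma_{s+1}$, or of $L_s\delta_s/\delta_{s+1}$, over any interval are at most $R^C$.

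Apply \eqref{eq:xi} first to a point and $h_0$, for which $\tilde\xi=0$, and then to the pair. For a constant $C_3$ we obtain
\[
|\xi^s(h)|\le R^{C_3}(e(h)+o_*),\qquad |\Delta\xi^s|\le R^{C_3}\big(e(h_1,h_2)+e(h_2)^{1/2}+o_*\big)\delta_s .
\]
Set $e_0=(\eta R^{-C_3})^2/10$ and $\nu=\eps^5e_0^2/H$. For at least half of the witnesses, \eqref{eq:load} is at most $\eps^4e_0^2$. Call a point \emph{typical} if $e(h)\le e_0$. In such a witness, $h_1$ and $h_2$ are typical, and so are all but $\eps^4K$ of its points. For its typical points, and for its pair if it witnesses (G2),
\begin{equation}\label{eq:res}
|\xi^s|\le\eta^2,\qquad|\Delta\xi^s|\le\eta\delta_s\qquad(s\le t'+1).
\end{equation}

\subsubsection*{Step 4: a rough bound on the revealed part}
We have $\dim U\le C(H+\nu^{-2}\log^3n)$, a bound that does not involve $K$. Fix $K$ as a power of $d$ so large that $\dim U\le\eps K$.

Call the times in $[t-j_1,t']$ \emph{late}, and let $j=\lfloor\frac14\log_\Lambda d\rfloor$. For late $s$ we have $s-j>\max(s_0,t_0)$ and $\Lambda^{s-j-t}R'\to\infty$. Take $K$ points from distinct witnesses. By Lemma \ref{lem:geom}(b) and (G1), the off-diagonal entries of their matrix $Q_{s-j}$ lie in $[-1/2,1/2]$. By Lemma \ref{lem:spread}, one of these points satisfies
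\begin{equation}\label{eq:rough}
|P_U(x^s-z_*)|\le\eps^{c_1}.
\end{equation}
So at each late time, fewer than $K$ witnesses contain a point that violates \eqref{eq:rough}. In total this excludes fewer than $N/4$ witnesses.

Fix a witness from Step 3 that is not excluded. By \eqref{eq:res}, Lemma \ref{lem:calc}(a) and (G1), its typical points satisfy, at all late times,
\[
|z^s-z_*|\le\omega,\qquad \big||w^s|-1\big|\le\omega,\qquad\text{where }\omega=C\eps^{c_1}.
\]
This is much weaker than the accuracy $\eps$ required for goodness. The next step improves it.

\subsubsection*{Step 5: contraction of the revealed part}
Put $\hat w^s=w^s/|w^s|$ and $\tilde x^s=z_*+G\hat w^s$. For $\phi\in\{f,f',f^2\}$ we have $P_U\phi(\tilde x^s)=P_U\bar\phi(z_*)+o_*$. Two facts follow. First, at late times $\Pi m^s=m_*+O(\omega)$ and $\ip{f'(x^s)}=\ip{D_1}+O(\omega)$. Second, by Lemma \ref{lem:short}(c), the constant values $(z_*,m_*,1)$ of the triple $(z^s,\Pi m^{s-1},|w^s|^2)$ solve \eqref{eq:z} up to $O(\eta)$, with $\tilde x^s$ in place of $x^s$.

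We treat two cases together. For a typical point, let $\su_s$ be its triple minus $(z_*,m_*,1)$, and read $\delta_s$ as $1$. For the pair, let $\su_s$ be the difference of the two triples. In both cases $|\su_s|\le C\delta_s$.

Insert Lemma \ref{lem:calc}(c) and \eqref{eq:res} into \eqref{eq:z}. The inner products of the sparse terms with $\mathbf 1$ and $m_*$ are $O(\omega^{1/2}|\su_s|)$, because these two vectors have bounded entries. Thus, at every late time but the first,
\[
\su_{s+1}=\cL_\Pi\su_s+\cJ_\Pi p_s+\mathsf r_s,\qquad|\mathsf r_s|\le C\omega^{1/2}|\su_s|+C\eta\delta_s .
\]
Here $p_s$ is supported on a set $S_s$ of size at most $n/\log n$, and $|p_s|\le C|\mathbf 1_{S_s}(\su_s)_1|$. Iterating $l$ times gives
\begin{equation}\label{eq:duh}
\su_s=\cL_\Pi^l\su_{s-l}+\sum_{i<l}\cL_\Pi^i(\cJ_\Pi p_{s-1-i}+\mathsf r_{s-1-i}).
\end{equation}

Let $M$ be the maximum of $|\su|$ over the $2l$ times before $s$. By stability, $\sum_{i\le l}\|\cL_\Pi^i\|$ is bounded independently of $l$. Use \eqref{eq:duh} at a time $s'\in[s-l,s)$, and test its first component against vectors supported on $S_{s'}$. The second stability condition yields
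\[
|p_{s'}|\le C(\rho_*^l+l\theta+\omega^{1/2})M+C\eta\delta_s .
\]
Substituting this into \eqref{eq:duh} gives a bound of the same form for $|\su_s|$, with $C$ still independent of $l$. Since $l\theta=1/l$, we can fix $l$ so that $|\su_s|\le M/2+C\eta\delta_s$. As $\delta_s$ is nondecreasing, $|\su_s|\le C\eta\delta_s$ after $O(\log d)$ late steps. From then until time $t'+1$,
\begin{equation}\label{eq:fine}
\begin{aligned}
x^s&=z_*+G\hat w^s+O(\eta),& m^{s-1}&=m_*+\hat w^s+O(\eta),\\
\Delta x^s&=G\Delta\hat w^s+O(\eta\delta_s),\qquad&\Delta m^{s-1}&=\Delta\hat w^s+O(\eta\delta_s).
\end{aligned}
\end{equation}
The first line holds for typical points and the second for the pair.

\subsubsection*{Step 6: the witness shows no failure}
By \eqref{eq:fine}, $\hat w^{s+1}=f(z_*+G\hat w^s)-\bar f(z_*)+O(\eta)$. By Lemma \ref{lem:short}(c), for unit vectors $w,w'\in E$,
\begin{equation}\label{eq:kern}
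\ip{f(z_*+Gw)-\bar f(z_*),\ f(z_*+Gw')-\bar f(z_*)}=\kappa(\ip{w,w'})+O(K^{-2}).
\end{equation}

\emph{Condition (G1).} For the point $h_1$ and $1\le i\le\ell$, the overlap $\ip{\hat w^s,\hat w^{s-i}}$ evolves by $\kappa$ up to errors $O(\eta)$. At first it is $O(\eps)$, by (G1) at an earlier time. Since $\kappa'(0)<1$, it is $O(\eps^2)$ after $O(\log d)$ more steps. We choose $j_1$ to cover these steps and those of Step 5. Then \eqref{eq:fine} gives (G1) at time $t'+1$ with error $O(\eps^2)$.

\emph{Condition (G2).} By \eqref{eq:fine}, inequality \eqref{eq:diff} and Lemma \ref{lem:calc}(a),
\[
|\Delta x^{t'+1}|=|\Delta f(z_*+G\hat w^{t'})|+O(\eta^{1/2}\delta_{t'}).
\]
Pass to the product law and replace $z_*$ by $Y$, using \eqref{eq:diff} and \eqref{eq:holder}. The first term on the right becomes $\varphi(|\Delta\hat w^{t'}|)+O(\delta_{t'}/K)$. Since $|\Delta x^{t'}|\asymp\delta_{t'}$, condition (G2) holds with relative error $O(\eps^2)$.

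\emph{Condition (G3).} Perturbing $K$ bounded vectors by $u$ in root mean square changes their Gram matrix by $O(uK)$ in trace norm. For the atypical points, replace $\hat w^{t'}$ and $\hat w^{t'+1}$ by those of $h_1$. The relations above then hold with error $O(\eps^2)$ in root mean square over the tuple. By \eqref{eq:kern} and \eqref{eq:schur}, condition (G3) holds with error $O(\eps^2K)$.

So the chosen tuple is not a witness. This contradiction proves the proposition.\qed

\appendix

\section{Technical lemmas}

\begin{lem}\label{lem:emp}
There is $c_0=c_0(\ell)>0$ with the following property. Let $U$ be a fixed subspace of dimension at most $n^{1/4}$. A standard Gaussian matrix with $n$ rows and at most $n^{1/4}$ columns is Gaussian over $U$ with probability at least $1-e^{-\sqrt n}$.
\end{lem}
\begin{proof}
We use a consequence of \cite[Theorem 1]{FG}. For $M$ independent samples from a centered Gaussian law on $\R^k$ with covariance at most $kI$, the empirical law satisfies $\E W_2^2\le CM^{-c}$, with $c,C$ depending only on $k$.

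Fix the vectors $y_j,w_j$ and put $c'=1/(10k)$. Sort the rows of $(y_1,\dots,y_k)$ that have length at most $n^{c'}$ into cubes of side $n^{-c'}$. There are $O(n^{1/5})$ cubes. The longer rows, and those in cubes with fewer than $\sqrt n$ rows, form a fraction $O(n^{-2c'})$. On these rows, keep the $y$ coordinates fixed and couple the Gaussian coordinates independently. On every other cube use the quoted bound. The expected distance to the product law is then at most $Cn^{-c}$.

This distance is $Cn^{-1/2}$-Lipschitz in the matrix entries. It therefore exceeds its mean by $n^{-1/8}$ with probability at most $\exp(-cn^{3/4})$. It is also Lipschitz in the $y_j,w_j$ when $\|G\|\le2$, an event of probability at least $1-e^{-cn}$. A union bound over a $(1/n)$-net, of size $\exp(Cn^{1/4}\log n)$, finishes the proof.
\end{proof}

Let $\varphi_t(\delta)^2=\E(f(\mu_tV+Z')-f(\mu_tV+Z''))^2$, where $Z',Z''$ are centered Gaussians of variance $\tau_t$ with $\E(Z'-Z'')^2=\delta^2$. Gaussian interpolation expresses $\varphi_t(\delta)^2/\delta^2$ as an average of $\E f'(\cdot)f'(\cdot)$ over covariances in $[\tau_t-\delta^2/2,\tau_t]$. Hence $\varphi_t(\delta)=\Lambda_t\delta(1+O(\delta^2))$. Also $\varphi_t/\varphi\to1$ geometrically, uniformly on $(0,3/2]$.

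Extend state evolution to the auxiliary orbit by writing $\bar X_t=\mu V+\bar Z_t$. Covariances between the $Z_t$ and the $\bar Z_t$ are given by the same rule as before. By the choice of initialization, $\E\bar Z_t^2=q$ for all $t$.

\begin{lem}\label{lem:scalar}
For each fixed $i\ge1$, the covariances $\E Z_tZ_{t+i}$, $\E Z_t\bar Z_t$ and $\E\bar Z_t\bar Z_{t+1}$ converge geometrically to $q$. In particular, $\bar Z_t$ converges geometrically in $L^2$.
\end{lem}
\begin{proof}
Each sequence evolves by $\kappa_0$, up to geometrically small errors. The iterates of $\kappa_0$ have nonnegative coefficients, so they converge to $q$ uniformly on compact subsets of $(-\tau,\tau)$. Since $\kappa_0'(q)<1$, it suffices to show that each sequence eventually stays in such a subset. For the last two this follows from Cauchy--Schwarz.

For the first, let $u_t=\mathrm{Var}(Z_{t+i}\mid Z_t)$. This is the squared $L^2$ distance from $M_{t+i-1}$ to $\R M_{t-1}$. We have $u_1>0$, because $f$ is not constant and $Z_i$ is independent of $(V,Z_0)$. Moreover,
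\[
u_{t+1}\ge\E\,\mathrm{Var}\big(f(X_{t+i})\mid V,Z_t\big)=\tfrac12\varphi_{t+i}(\sqrt{2u_t})^2 .
\]
The right side is positive and increasing in $u_t$. It is at least $u_t$ when $u_t$ is small and $t$ is large. So $\inf_tu_t>0$, as required.
\end{proof}

\begin{lem}\label{lem:spread}
There is $c_1\in(0,1)$, depending only on $\kappa$, with the following property. Let $j=\lfloor\frac14\log_\Lambda d\rfloor$, and let $\{h_1,\dots,h_K\}$ be good at the times $s-j,\dots,s$. Suppose that the off-diagonal entries of $Q_{s-j}$ lie in $[-1/2,1/2]$. If $\dim U\le\eps K$, then $\min_i|P_U(x^s(h_i)-z_*)|\le\eps^{c_1}$.
\end{lem}
\begin{proof}
Entrywise multiplication by a correlation matrix is a contraction in trace norm. Expanding $\kappa$ in powers gives, for correlation matrices $Q,Q'$,
\begin{equation}\label{eq:schur}
\|\kappa(Q)-\kappa(Q')\|_{\tr}\le\Lambda^2\|Q-Q'\|_{\tr}.
\end{equation}
Let $\kappa_j(u)=\sum_ip_iu^i$ be the $j$th iterate of $\kappa$. By (G3), $\|Q_s-\kappa_j(Q_{s-j})\|_{\tr}\le C\eps^{1/2}K$.

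For $i\ge i_0:=\lceil\log_2K\rceil$, the $i$th entrywise power of $Q_{s-j}$ has operator norm at most $2$. The lower powers have total weight at most $e\,\kappa_j(1-1/i_0)$. Starting from $1-1/i_0$, the iterates of $\kappa$ fall below $1/2$ in $O(\log i_0)$ steps and then decay geometrically. So this weight is at most $\eps^c$.

The $\dim U$ largest eigenvalues of $Q_s$ therefore sum to at most $(C\eps^{1/2}+2\eps+\eps^c)K$. This sum bounds the total squared projection of the normalized vectors onto $U$. Finally, $|x^s(h_i)-z_*|=1+O(\eps)$ by (G1).
\end{proof}

\section{Proof of Lemma \ref{lem:cond}}\label{app:cond}

By adding dummy queries, we may assume that the Gram--Schmidt basis $e_1,e_2,\dots$ of $E$ has an $\cF$-measurable length. Let $\Pi_j$ project onto $U_0+\mathrm{span}(e_1,\dots,e_j)$. Given the earlier answers, $\Pi_{j-1}^\perp W\Pi_{j-1}^\perp$ is the compression of an independent GOE matrix, by rotation invariance. So there are i.i.d.\ standard Gaussian vectors $g_j$ with
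\[
\Pi_{j-1}^\perp We_j=\Pi_j^\perp g_j+\sqrt2\ip{e_j,g_j}e_j .
\]
Here $\Pi_{j-1}g_j$ is drawn from auxiliary randomness, and $g_j$ is independent of the past.

Put $G^\circ e_j=g_j$. By symmetry, $\ip{e_i,We_j}=\ip{g_i,e_j}$ for $i<j$. Hence
\[
(\Pi^\perp W-G^\circ-G^{\circ*})e_j=-\Pi_jg_j+\sqrt2\ip{e_j,g_j}e_j-\sum_{i\ge j}\ip{g_i,e_j}e_i .
\]
This operator has squared Frobenius norm at most $C\sum_j|\Pi_jg_j|^2$. The sum is $1/n$ times a chi-square variable with at most $\sqrt n$ degrees of freedom. It is at most $5H$ with probability at least $1-e^{-Hn}$.

By Lemma \ref{lem:emp}, the maps that are Gaussian over $U$ form a set of Gaussian measure at least $1/2$. By Gaussian concentration, with probability at least $1-e^{-Hn}$ one of them satisfies
\begin{equation}\label{eq:close}
\|G-G^\circ\|_F^2\le2H .
\end{equation}
Take $\Theta=\Pi^\perp W-G-G^*$ on $E$.\qed

\section{Proof of Lemma \ref{lem:calc}}\label{app:calc}

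We couple the law of the vectors concerned to the product law and use two inequalities. If $\phi'$ and $\phi''$ are bounded, then for real numbers $x,u,x',u'$,
\begin{equation}\label{eq:diff}
\big|[\phi(x+u)-\phi(x)]-[\phi(x'+u')-\phi(x')]\big|\le C|u-u'|+C|u'|\min(1,|x-x'|).
\end{equation}
If $Z'$ is Gaussian and $\chi$ is bounded, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\chi Z'\|_{L^2}\le C\|\chi\|_{L^2}^{1/2}\|Z'\|_{L^2}.
\end{equation}

\paragraph{Part (a).} The first claim compares second moments with those of the product law. The second follows from \eqref{eq:holder}. In the same way, $\|f'(y)G\|\le|f'(y)|+o_*$ for $y\in U$ of bounded norm.

\paragraph{Part (b).} Since $\|G^*\Pi\|=o_*$, we may drop $\Pi^\perp$ from $\Psi$. Put $\delta=|\Delta z|+|\Delta w|$.

First replace $\xi$ by $\tilde\xi$ in $x$. This changes $\Psi$ by $G^*(\chi\Delta\xi)+O(|w||\Delta\xi|)$, where $\chi$ is an average of values of $f'$. Under the extra hypothesis, $|\chi-f'(y)|\le C\varsigma$. Part (a) then gives both bounds on $L$.

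Next remove $\tilde\xi$ from both vectors. By \eqref{eq:diff}, this changes $\Delta f$ by $\chi(\Delta z+G\Delta w)$, where $|\chi_i|\le C\min(1,|\tilde\xi_i|)$. The same holds for $\Delta f'$. By (a), the change in $\Delta\Psi$ is at most $(C|\tilde\xi|^{1/2}+o_*)\delta$.

Now both residuals are zero. For a unit vector $e\in E$, the number $\ip{e,\Delta\Psi}/\delta$ is an average over the law of $(z,\Delta z/\delta,Ge,Gw,G\Delta w/\delta)$. Under the product law it vanishes, by Gaussian integration by parts. Passing to the product law costs $o_*$, by \eqref{eq:diff}, Cauchy--Schwarz, and \eqref{eq:holder} applied to the Gaussian coupled to $Ge$.

\paragraph{Part (c).} Replacing $\tilde\xi$ by $\xi$ costs $C|\Delta\xi|$. Split the remaining difference as
\[
[\phi(z+Gw+\xi)-\phi(\tilde z+Gw+\xi)]+[\phi(\tilde z+Gw+\xi)-\phi(\tilde z+G\tilde w+\xi)].
\]
Let $S$ consist of the coordinates where one of $z-z_*$, $\tilde z-z_*$, $\xi$ exceeds $\omega^{1/2}$ in absolute value, or where $|\Delta z_i|>\omega^{-1/2}|\Delta z|$. It has size at most $4\omega n$. Let $u$ be $\Delta z$ clipped at $\pm\omega^{-1/2}|\Delta z|$. Off $S$, the first bracket equals
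\[
\bar\phi'(z_*)\Delta z+(\phi'(z_*+Gw)-\bar\phi'(z_*))u
\]
up to $C\omega^{1/2}|\Delta z_i|$ in each coordinate. On $S$, let $p$ be the discrepancy.

Test the second term of this display against a unit vector in $U$. Under the product law the result is $O(\omega|\Delta z|)$, because $||w|-1|\le\omega$. Passing to the product law costs $o_*|\Delta z|$, because $u$ is clipped.

In the second bracket, removing $\xi$ costs $(C|\xi|^{1/2}+o_*)|\Delta w|$, by \eqref{eq:diff} and (a). Test what is left against a unit vector in $U$, and apply \eqref{eq:holder} to the Gaussian coupled to $G\Delta w$. Up to $o_*|\Delta w|$, its projection onto $U$ is that of
\[
\E[\phi(\tilde z+|w|Z)-\phi(\tilde z+|\tilde w|Z)].
\]
By the heat equation, this vector is $(\frac12\bar\phi''(z_*)+O(\omega))\Delta|w|^2$.\qed

\section{Proof of Lemma \ref{lem:short}}\label{app:short}

With high probability, the law of $v$ is within $n^{-c}$ of that of $V$, and the matrix $(\Gamma,\bar g)$ is Gaussian over $\mathrm{span}(v)$. Fix $h,h'$ in a grid of mesh $n^{-10}$ in $2\cD$. Apply Lemma \ref{lem:cond} with $H=n^{-1/2}$ and an empty first phase. Let $U$ be spanned by $\mathbf 1,v,\bar g$ and the columns of $\Gamma$. The second phase computes $\bar x^t$, then $x^t(h)$ and $x^t(h')$, up to time $t_1+\ell$. A union bound covers all grid pairs.

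Here the decomposition has $w^t=m^{t-1}$ and $z^t=\hat\mu_tv$, where $\hat\mu_t=\lambda\ip{v,m^{t-1}}$. The first residual is $\xi^1=(G^*+\Theta)m^0=o_*$, because $m^0\in U$. Also $\Psi(0,0)=o_*$. So Lemma \ref{lem:calc}(b), with $\tilde z=\tilde w=\tilde\xi=0$, gives $|\xi^{t+1}|\le C|\xi^t|+o_*$. As $C^{t_1}\le d^C$, all residuals are $o_*$. The same argument applies to $\bar x^t$.

Each iterate is thus $\hat\mu_tv+Gm^{t-1}+o_*$. The Gaussian expectations in state evolution are Lipschitz in the means and covariances. By induction, the $\hat\mu_t$ and the inner products of the queries of $x^t(h)$ and $\bar x^t$ follow their joint state evolution with error $C^to_*=o_*$. This proves (a). For large $C_0$, Lemma \ref{lem:scalar} then gives (c). It also gives (G1), with error $K^{-2}$, at all times in $[t_0-1,t_1]$.

For the pair, let $\delta=\|\iota(h)-\iota(h')\|_2$. All differences are $O(C^t\delta)$, and Lemma \ref{lem:calc}(b) gives $|\Delta\xi^t|=o_*\delta$. By \eqref{eq:diff},
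\[
\Delta(\hat\mu_{t+1},|w^{t+1}|^2)=\Delta\mathsf S(\hat\mu_t,|w^t|^2)+o_*\delta .
\]
These differences are $o_*\delta$ at time $1$, hence at all times considered. Using \eqref{eq:diff} and \eqref{eq:holder} once more,
\[
|\Delta x^1|=(\beta+o_*)\delta,\qquad|\Delta x^{t+1}|=\varphi_t(|\Delta x^t|)+o_*\delta .
\]
The properties of $\varphi_t$ give (b). They also give (G2) on $[t_0,t_1]$ with relative error $K^{-2}$. Since the entries of $Q_t$ are $1-|\Delta x^t|^2/2+O(K^{-2})$, we get $Q_t=\kappa(Q_{t-1})+O(K^{-2})$ entrywise. This implies (G3).

The first two derivatives of the orbits in $h$ are at most $d^C\sqrt n$. So the estimates extend from the grid to all points, and to all pairs at distance at least $n^{-3}$. Closer pairs are handled by stretching them to that distance.\qed

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}

Write $\cL=\cL_I$ and $\cJ=\cJ_I$. Applying $\cL$ or $\cL^*$ takes one query.

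\paragraph{Part (a): reduction to few strategies.}
Let $M=\cL^j$. Some vector $e$ of a fixed orthonormal basis has squared overlap at least $1/(2n+1)$ with a top right singular vector of $M$. The sequence $i\mapsto\ip{e,(M^*M)^ie}$ is log-convex. So $\su=(M^*M)^{\lceil\log n\rceil}e$ satisfies $|M\su|\ge\frac12\|M\||\su|$. It is therefore enough to bound $\cL^j\su$ for these $O(n)$ inputs, and for the inputs $\su=\cJ p$ with $p$ in a $\frac12$-net of the unit sphere of each sparse coordinate subspace. In all there are $\exp(O(n\log\log n/\log n))$ inputs.

For each input, use a strategy with empty first phase. It computes the auxiliary orbit, queries $m_*$, computes $\su$, and queries the second component of $\su$. It then computes $\cL^j\su=(\zeta_j,y_j,\sigma_j)$ for $j\le l$. Let $U$ be spanned by $\mathbf 1,v$ and, if present, $p$. Lemma \ref{lem:cond} with $H=(\log n)^{-1/2}$ covers all these strategies.

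They share their first queries with the strategy of Appendix \ref{app:short}, so we may use the same $G^\circ$ on those queries. By that appendix and \eqref{eq:close},
\[
z_*=\mu v+Gm_*+o(1),\qquad m_*=\bar f(z_*)+o(1),\qquad|m_*|^2=q+o(1).
\]
If $q=0$, then $\mu=0$ and $z_*=m_*=0$, and all terms involving $m_*$ below are absent.

\paragraph{Part (a): a triangular system.}
Scale the input to have bounded norm, and put
\[
\dot\mu_j=\lambda\ip{v,y_j},\qquad\dot q_j=2\ip{m_*,y_j},\qquad\dot\tau_j=\dot q_j+\sigma_j,\qquad\xi_j=\zeta_j-\dot\mu_jv-Gy_j .
\]
The identities below hold up to $o(1)$. Each follows from Gaussian integration by parts under the product law. First,
\[
G^*\big[D_1(\dot\mu v+Gy)+\tfrac\sigma2D_2\big]=\ip{D_1}y+\ip{D_2(\dot\mu v+Gy)+\tfrac\sigma2D_3}m_* .
\]
This cancels the Onsager terms of $\cL$ and leaves
\[
\xi_{j+1}=\mathcal T\xi_j,\qquad\mathcal T\xi:=G^*(D_1\xi)-\ip{D_2\xi}m_* .
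\]
Next, $\mathcal Tm_*=\rho^2m_*$. Also $|D_1Ge|=\rho|e|$ for $e\in E$ orthogonal to $m_*$. So $\mathcal T$ is bounded and block triangular with respect to $\R m_*$ and its complement, and its diagonal blocks have norm at most $\rho$. Finally,
\begin{align*}
(\dot\mu_{j+1},\dot\tau_{j+1})&=\nabla\mathsf S(\mu,\tau)(\dot\mu_j,\dot\tau_j)+O(|\xi_j|),\\
\dot q_{j+1}&=\rho^2\dot q_j+O(|\dot\mu_j|+|\dot\tau_j|+|\xi_j|),\\
|y_{j+1}|&\le\rho|y_j|+O(|\dot q_j|+|\dot\mu_j|+|\dot\tau_j|+|\xi_j|).
\end{align*}
The system is triangular, and each diagonal block has spectral radius less than one. Hence $|\cL^j\su|\le(\frac12C_*\rho_*^j+o(1))|\su|$, with $C_*$ and $\rho_*<1$ independent of $l$. This is the first stability condition.

If $\su=\cJ p$, then $\xi_0=(G^*+\Theta)p=o(1)$, because $p\in U$. So $\zeta_j=\dot\mu_jv+Gy_j+o(1)$. By Lemma \ref{lem:calc}(a) and the boundedness of $v$, its restriction to any $n/\log n$ coordinates has norm $o(1)$. This is the second condition.

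\paragraph{Part (b).}
Choose, in an $\cF$-measurable way, an index $j$ and either a unit triple $\su$ or a sparse pair $p,p'$ that violates stability of $\Pi$. Let $\bar\su_i$ be the iterates under $\cL_\Pi$ of $\su$ or of $\cJ_\Pi p$. Use the further queries to compute the iterates $\su_i$ under $\cL$ of $\su$ or of $\cJ p$. Put into $U$ the vectors $z_*,p,p'$, the components of the $\bar\su_i$, and the associated vectors $\bar y_i^+$. Apply Lemma \ref{lem:cond} with a small constant $H$.

Let $w_i$ be $\Pi^\perp$ applied to the second component of $\su_i$. We claim that
\[
\su_i=\bar\su_i+(Gw_i,w_i,0)+O(\sqrt H),
\]
with constants depending on $l$. For $i=0$ this is immediate, since $G^*$ is $o_*$ on $U$. If it holds for $i$, the next query is $y^+=\bar y_i^++D_1Gw_i+O(\sqrt H)$. Since $z_*\in U$, the quantities $P_U(D_1Gw_i)$, $\ip{D_2Gw_i}$ and $\ip{F_1Gw_i}$ are $o_*$. Also $G^*(D_1Gw_i)=\ip{D_1}w_i+o_*$. Therefore
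\[
Ay^+=\bar A\bar y_i^++Gw_{i+1}+\ip{D_1}w_i+O(\sqrt H).
\]
The Onsager term cancels $\ip{D_1}w_i$, which proves the claim.

The projection of $\su_j$ onto $U\times U_0\times\R$ is thus $\bar\su_j+O(\sqrt H)$. For small $H$, the computed triple $\su_j$ violates $(l,\theta)$-stability of $I$.\qed

\section{Proof of Lemma \ref{lem:geom}}\label{app:geom}

The state evolves by $\mathsf F(x,m)=(Af(x)-\ip{f'(x)}m,f(x))$. On states with $|m|\le C$ we have $\|\nabla\mathsf F\|\le L_0$ and $\|\nabla^i\mathsf F\|\le C_in^{(i-1)/2}$. By \emph{time-$s$ coordinates} we mean affine coordinates centered at $h_0$ in which $\partial x^s(h_0)$ is an isometry. We claim that for $t_0\le s\le t$, on the ball of radius $\eps$ in these coordinates,
\begin{equation}\label{eq:yom}
\|\partial\bx^s\|\le C,\qquad\|\partial^r\bx^s\|\le n^{r-1}.
\end{equation}
By one-dimensional interpolation on segments of length $1/n$, followed by polarization, \eqref{eq:yom} implies
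\begin{equation}\label{eq:interp}
\|\partial^i\bx^s\|\le C_rn^{i-1}\quad(1\le i\le r)\qquad\text{on the ball of radius }\eps-1/n .
\end{equation}

We prove \eqref{eq:yom} by induction on $s$. The ball $\cB_s(h_0,\eps)$ is good up to time $s$, since it lies in $\cD$ or in the ellipsoid of the first stage $\ge s$. Let $s'=\max(t_0,s-T)$. On this ball,
\[
|\partial x^{s'}(h)e|=(1+o(1))|\partial x^{s'}(h_0)e|.
\]
If $s'=t_0$, this is Lemma \ref{lem:short}(b). Otherwise the ball has radius at most $n^{-2}$ in time-$s'$ coordinates, and we use \eqref{eq:interp} with $i=2$. By (G2), each later step multiplies both sides by $(1\pm\eps)\Lambda$. Since $T\eps=o(1)$, the first bound in \eqref{eq:yom} follows. The same argument on $\cB$ proves (a).

At time $t_0$, the chain rule gives $\|\partial^r\bx^{t_0}\|\le d^Cn^{(r-1)/2}\le n^{r-1}$. For the inductive step, the chain rule and \eqref{eq:interp} give, in time-$s$ coordinates,
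\[
\|\partial^r\bx^{s+1}\|\le L_0n^{r-1}+C_r\sum_{i=2}^rn^{(i-1)/2}n^{r-i}\le2L_0n^{r-1}.
\]
By \eqref{eq:conf}, the new ball of radius $\eps$ lies inside the old ball of radius $\eps-1/n$. Changing coordinates multiplies the bound by at most $((1-\eps)\Lambda)^{-r}$. So \eqref{eq:yom} persists once $\Lambda^r>2L_0$.

For (b), start at time $\max(s_0,t_0)$. There $|\Delta x^s|=(1+o(1))\Lambda^{s-t}\|h-h'\|=o(1)$, by \eqref{eq:interp} or Lemma \ref{lem:short}(b). The latter also covers earlier times. Now iterate (G2) for $O(\log n)$ steps. Since $\varphi(\delta)=\Lambda\delta(1+O(\delta^2))$, the distance stays comparable to $\Lambda^{s-t}\|h-h'\|$ until it reaches a small constant. Afterwards $u=1-|\Delta x^s|^2/2$ evolves by $u\mapsto\kappa(u)+O(\eps)$. It enters $[-1/8,1/8]$ within $O(1)$ steps and stays there. The second component of the state is Lipschitz in $x^{s-1}$, or in $h$ if $s=1$. This proves (b).

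For (c), if $s_0=1$, the state is an affine function of $\iota(h)$, so $d+2$ vectors suffice. Otherwise $\cB$ has radius at most $n^{-2}$ in time-$s_0$ coordinates. The Taylor polynomial of degree $r-1$ has at most $d^r$ terms and error at most $n^{r-1}n^{-2r}$. Written in monomials of $n^2$ times the coordinates, it has bounded coefficients by \eqref{eq:interp}.

For (d), apply the chain rule for at most $3T$ steps from the base time. Each step multiplies the first two derivatives by at most $L_0$, and adds at most $C\sqrt n\|\partial\bx^s\|^2$ to the second.\qed

\section{Proof of Theorem \ref{thm:lyap}}

With high probability, a uniform $h\in\frac12\cD$ is regular for $e^d$ stages. By Lemma \ref{lem:short}(b) and \eqref{eq:conf}, for all $t\le e^d$ and $e\in\R^d$,
\[
|J_t\,\Gamma\,\partial\iota(h)e|=|\partial x^t(h)e|=\Lambda^t\exp(O(1+t\eps))\,\|e\|_2 .
\]
The map $\Gamma\,\partial\iota(h)$ is an isometry up to a factor $1+o(1)$. The min-max principle therefore gives the lower bound on $d$ singular values of $J_t$.

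For the upper bound, fix a unit vector $e$ and let $u=\Gamma\,\partial\iota(h)e$. We have $\partial\iota(h)e\perp\iota(h)$. So, given $h$, the vector $u$ is an isotropic Gaussian independent of $(v,W,g)$, and hence of $J_t$. Its inner product with a unit top right singular vector of $J_{t_n}$ exceeds $1/n$ in absolute value with probability $1-O(n^{-1/2})$. On this event,
\[
\|J_{t_n}\|\le n\,|J_{t_n}u|\le n\,\Lambda^{t_n}\exp(O(1+t_n\eps)).
\]
Taking logarithms and dividing by $t_n\gg\log n$ completes the proof.\qed

\end{document}
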